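# THE AUXILIARY PRINCIPLE FOR QUASI VARIATIONAL INEQUALITIES: RIGIDITY AND NONUNIQUENESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard contraction argument for quasi variational inequalities assumes that the projection onto the constraint set is Lipschitz in the parameter of the set, uniformly in the point projected. We characterize this condition in Hilbert space by means of support functions. For strongly monotone Lipschitz operators, it is necessary and sufficient for uniqueness under all loads and all sufficiently weak Lipschitz feedbacks. In $H_0^1$ of a bounded Lipschitz domain, pointwise convex constraints satisfy it only if they move by translations, and gradient constraints with positive continuous bounds only if they move by dilations. In dimension at least two we prove more. If the ratio of two gradient bounds is $C^1$ with almost everywhere nonzero gradient, then a single smooth load brings the two solutions uniformly close to any two prescribed admissible functions, however close the bounds are. Consequently an arbitrarily weak scalar feedback can produce three solutions, for a smooth load depending on the feedback.

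*Mathematics Subject Classification.* 49J40, 47J20, 35J87.

*Key words and phrases.* Quasi variational inequalities, auxiliary principle, Demyanov distance, gradient constraints.

## 1. Introduction and Formulation

The auxiliary principle solves a nonlinear inequality by freezing part of its data and proving that the resulting solution map is a contraction. Noor [10] applied it to mixed variational inequalities and asked for an extension to quasi variational inequalities, where the constraint set depends on the solution. The standard extension assumes a Lipschitz condition on the projections onto the constraint sets; see Noor and Oettli [11] and Nesterov and Scrimali [9]. This condition holds for translates of a fixed set [9,13], and estimates of the same kind hold for moving polyhedra [2,14]. It is regarded as restrictive, since projections are in general only Hölder continuous of order $1/2$ in the Hausdorff distance [1]. For gradient constraints existence is known in wide generality [7,12], whereas the contraction theorem of Hintermüller and Rautenberg [6] needs a bound of the separated form $r(u)\psi(x)$. In this paper we determine what the projection condition means, and we prove that for these two basic kinds of constraint in $H_0^1$, pointwise and gradient, translations and dilations respectively are the only examples.

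Let $H$ be a real Hilbert space. The problem of [10] is to find $u$ with $g(u)\in K$ and

$$\langle Tu-A(u),v-g(u)\rangle+b(u,v)-b(u,g(u))\ge0\qquad\text{for all }v\in K. \tag{1.1}$$

The hypotheses on the form $b$ enter the estimates of [10] through the inequality

$$b(u_1,v_2)-b(u_1,v_1)+b(u_2,v_1)-b(u_2,v_2)\le\gamma\|u_1-u_2\|\,\|v_1-v_2\|. \tag{1.2}$$

Throughout, $T:H\to H$ is strongly monotone with constant $\alpha>0$ and Lipschitz continuous with constant $\beta$. Let $Y$ be a convex subset of a normed space, and let $K_t$, $t\in Y$, be nonempty closed convex subsets of $H$. Given a *load* $f\in H$ and a *feedback* $\theta:H\to Y$, we seek $u$ such that

$$u\in K_{\theta(u)},\qquad\langle Tu-f,v-u\rangle\ge0\quad\text{for all }v\in K_{\theta(u)}. \tag{1.3}$$

The usual formulation has $Y=H$ and $\theta(u)=u$. Four special cases will be needed.

**I.** If $K_t=K$ is fixed, then (1.3) has a unique solution, denoted by $S_Kf$. For $T=I$ it is the projection $P_Kf$.

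**II.** If $K_t=K+m(t)$, then (1.3) is the *moving set* problem.

In the next two cases $\Omega\subset\mathbb R^d$ is a bounded connected Lipschitz domain and $\langle u,v\rangle=\int_\Omega\nabla u\cdot\nabla v$. A function $p\in L^2$, used as a load, is identified with the element of $H$ representing $v\mapsto\int p\cdot v$. Thus $T=I$ corresponds to $-\Delta$.

**III.** A *pointwise constraint* in $H=H_0^1(\Omega;\mathbb R^N)$ is a nonempty set $\{v:v(x)\in C(x)\text{ a.e.}\}$, where each $C(x)\subset\mathbb R^N$ is closed and convex. One-sided and two-sided obstacles are examples.

**IV.** A *bound* is a positive continuous function $\psi$ on $\overline\Omega$. It defines in $H=H_0^1(\Omega)$ the *gradient constraint*

$$G(\psi)=\{v:|\nabla v|\le\psi\text{ a.e.}\}.$$

Such sets occur in elastoplastic torsion, sandpiles and superconductivity [12].

**Definition 1.1.** Let $\sigma_K(p)=\sup_{v\in K}\langle p,v\rangle$. For nonempty closed convex sets $K,L$, let $D(K,L)$ be the least $c\ge0$ such that

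$$\sigma_K(q)+\sigma_L(p)\le\sigma_K(p)+\sigma_L(q)+c\|p-q\|\qquad\text{for all }p,q\in H, \tag{1.4}$$

with $D(K,L)=\infty$ if there is none.

Equivalently, the two support functions have the same domain and their difference is $c$-Lipschitz on it. For compact convex sets in $\mathbb R^n$, $D$ is the Demyanov distance [4]. We compare the following two conditions.

**Condition P.** There is $\nu\ge0$ with $\|P_{K_s}z-P_{K_t}z\|\le\nu|s-t|$ for all $s,t\in Y$ and $z\in H$.

**Condition B.** There is $\nu\ge0$ with $D(K_s,K_t)\le\nu|s-t|$ for all $s,t\in Y$.

Condition P is the projection condition of [9,11]. Condition B is (1.2) for the form $b(t,p)=\sigma_{K_t}(p)$.

Theorems 2.1 and 2.2 show that the two conditions coincide and that they characterize uniqueness under all loads and all weak Lipschitz feedbacks. Theorems 2.3 and 2.4 classify the families of types III and IV that satisfy them. Our main result, Theorem 2.5, shows how completely Condition P can fail for gradient constraints when $d\ge2$. Theorem 2.6 derives nonuniqueness from it.

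## 2. Main Results

**Theorem 2.1.** *For nonempty closed convex sets $K,L\subset H$,*

$$D(K,L)\le\sup_{f\in H}\|S_Kf-S_Lf\|\le\frac\beta\alpha D(K,L). \tag{2.1}$$

*In particular $\sup_z\|P_Kz-P_Lz\|=D(K,L)$, so Conditions P and B are equivalent, with the same constant.*

**Proof.**

(a) *Upper bound.* Assume $D(K,L)<\infty$. Put $x=S_Kf$, $y=S_Lf$, $p=f-Tx$ and $q=f-Ty$. Then $\sigma_K(p)=\langle p,x\rangle$ and $\sigma_L(q)=\langle q,y\rangle$. Hence

$$\alpha\|x-y\|^2\le\langle q-p,x-y\rangle\le\sigma_K(q)+\sigma_L(p)-\sigma_K(p)-\sigma_L(q)\le\beta D(K,L)\|x-y\|.$$

(b) *Lower bound.* Assume that the supremum in (2.1) is a finite number $c$. Fix $z$, and put $x=P_Kz$ and $p=z-x$. For $\lambda>0$ we have $S_K(Tx+\lambda p)=x$. Therefore $y_\lambda=S_L(Tx+\lambda p)$ satisfies $\|y_\lambda-x\|\le c$ and

$$\langle p+\lambda^{-1}(Tx-Ty_\lambda),v-y_\lambda\rangle\le0\qquad\text{for all }v\in L.$$

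A weak cluster point $y$ of $y_\lambda$ as $\lambda\to\infty$ thus satisfies $\|y-x\|\le c$ and $P_L(y+p)=y$. Since $I-P_L$ is nonexpansive,

$$\|P_Kz-P_Lz\|=\|(I-P_L)(x+p)-(I-P_L)(y+p)\|\le c.$$

The function $\sigma_K^\lambda(p)=\max_{v\in K}\{\langle p,v\rangle-\|v\|^2/(2\lambda)\}$ has gradient $P_K(\lambda p)$. So $\sigma_K^\lambda-\sigma_L^\lambda$ is $c$-Lipschitz, and (1.4) holds for these two functions. They increase to $\sigma_K$ and $\sigma_L$ as $\lambda\to\infty$, which proves (1.4). ∎

**Remark 2.1.** Put $F=T-A$ and $b(u,v)=\sigma_{K(u)}(-v)$. By Mosco's duality [8], the problem

$$g(u)\in K(u),\qquad\langle Fu,v-g(u)\rangle\ge0\quad\text{for all }v\in K(u)$$

is equivalent to

$$\langle g(u),v-Fu\rangle+b(u,v)\ge b(u,Fu)\quad\text{for all }v\in H.$$

This has the form (1.1) with $F$ and $g$ interchanged, and Theorem 2.1 says that Condition P is exactly (1.2) for this dual problem.

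The theorem also supplies examples, because support functions add. Condition P holds for the closures of $K+m(t)+\sum_{i=1}^n r_i(t)L_i$ whenever the convex sets $L_i$ are bounded and $m$ and $r_i\ge0$ are Lipschitz.

For (1.3) the auxiliary principle takes the following form.

**Algorithm 2.1.**

(a) Choose $u_0\in H$.

(b) Given $u_n$, freeze the constraint and compute $u_{n+1}=S_{K_{\theta(u_n)}}f$.

(c) Repeat (b) until $\|u_{n+1}-u_n\|$ is below a given tolerance.

Part (a) of the next theorem is due to Nesterov and Scrimali [9]. Part (b) is its converse, in the spirit of the converse small gain theorems of control theory.

**Theorem 2.2.**

(a) *If Condition P holds and $\beta\nu\operatorname{Lip}\theta<\alpha$, then (1.3) has a unique solution for every $f$, and Algorithm 2.1 converges to it linearly.*

(b) *Let $\varepsilon>0$. If (1.3) has at most one solution for every $f$ and every $\theta$ with $\operatorname{Lip}\theta\le\varepsilon$, then Condition P holds with $\nu=1/\varepsilon$.*

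**Proof.** (a) By Theorem 2.1, the map $u\mapsto S_{K_{\theta(u)}}f$ is a contraction.

(b) Suppose that $x=S_{K_s}f$ and $y=S_{K_t}f$ satisfy $\|x-y\|>|s-t|/\varepsilon$. The feedback

$$\theta(v)=s+\min\{1,\|v-x\|/\|y-x\|\}\,(t-s)$$

has Lipschitz constant less than $\varepsilon$, and both $x$ and $y$ solve (1.3). This is excluded, so the first inequality in (2.1) gives $D(K_s,K_t)\le|s-t|/\varepsilon$. ∎

We now turn to Sobolev spaces.

**Theorem 2.3.** *A family of pointwise constraints in $H_0^1(\Omega;\mathbb R^N)$ satisfies Condition P with constant $\nu$ if and only if $K_t=K+m(t)$ for a fixed set $K$ and a $\nu$-Lipschitz map $m:Y\to H$.*

**Proof.** Sufficiency follows from Theorem 2.1. For necessity we adapt the classical argument that weakly continuous integral functionals are affine. Let $K,L$ be pointwise constraints with $c=D(K,L)<\infty$.

(a) *Locality.* For $p,q\in L^2$ and measurable $E\subset\Omega$,

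$$\sigma_K(1_Ep+1_{E^c}q)=\sigma_K(1_Ep)+\sigma_K(1_{E^c}q). \tag{2.2}$$

The inequality $\le$ is clear. For the reverse, take $v,w\in K$ and smooth functions $0\le\zeta_n\le1$ tending to $1_E$ almost everywhere. Then $\zeta_nv+(1-\zeta_n)w$ lies in $K$ and tends to $1_Ev+1_{E^c}w$ in $L^2$. The same identity holds for $L$.

(b) *Additivity.* Let $\mathcal C\subset L^2$ be the convex cone on which $\sigma_K$, and hence $\sigma_L$, is finite. Put $\delta=\sigma_L-\sigma_K$ on $\mathcal C$. For $p,q\in\mathcal C$ and $E_n=\{x:\sin nx_1>0\}$, set

$$p_n=1_{E_n}p+1_{E_n^c}q,\qquad q_n=1_{E_n}q+1_{E_n^c}p.$$

By (2.2), $p_n,q_n\in\mathcal C$ and $\delta(p_n)+\delta(q_n)=\delta(p)+\delta(q)$. Both sequences tend to $(p+q)/2$ weakly in $L^2$, hence strongly as loads by Rellich's theorem. Since $\delta$ is Lipschitz in the norm of loads and positively homogeneous, $\delta(p+q)=\delta(p)+\delta(q)$.

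(c) *Conclusion.* It follows that $p-q\mapsto\delta(p)-\delta(q)$ is a well defined linear functional on $\mathcal C-\mathcal C$, of norm at most $c$. So there is $m\in H$ with $\|m\|\le c$ and $\sigma_L=\sigma_{K+m}$ on $L^2$. The sets $L$ and $K+m$ therefore have the same closure in $L^2$. Each is the intersection of that closure with $H$, so $L=K+m$.

For the family, fix one member $K$. Write $K_t=K+m(t)$ with $m(t)$ orthogonal to the closed subspace $\{h:K+h=K\}$. Then $m(t)-m(s)$ is the shortest translation taking $K_s$ to $K_t$, so its norm is at most $\nu|s-t|$. ∎

For gradient constraints we use three elementary facts.

(i) Members of $G(\psi)$, extended by zero, are Lipschitz on $\mathbb R^d$ with constant $\max\psi$. Their derivative along any segment in $\Omega$ is bounded by $\psi$ almost everywhere on that segment, as one sees by mollification.

(ii) $G(\psi)$ is compact in the uniform norm $\|\cdot\|_\infty$. On $G(\psi)$, convergence in $H$ implies uniform convergence, and uniform convergence implies weak convergence in $H$.

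(iii) If $u\in G(\psi)$ vanishes outside an open set $U\subset\Omega$, then $u$ is a uniform limit of functions $V\in C_c^\infty(U)$ with $|\nabla V|<\psi$. To see this, mollify $(1-\varepsilon)\operatorname{sgn}(u)(|u|-\varepsilon)^+$.

Write $x=(x_1,x')$, and let $\nabla'$ be the gradient in $x'$. The next lemma is an instance of the Baire category method for the eikonal equation [3].

**Lemma 2.1.** *Let $\psi$ be a bound, and let $V\in C_c^\infty(\Omega)$ satisfy $|\nabla V|<\psi$. There are $v_n\in G(\psi)$ with $|\nabla v_n|=\psi$ a.e., $v_n\to V$ uniformly and $\nabla'v_n\to\nabla'V$ in $L^2$.*

**Proof.** Put $J(v)=\int(\psi^2-|\nabla v|^2)$, and take $\varepsilon>0$ with $|\nabla V|<\psi-3\varepsilon$. Cover all but measure $\varepsilon$ of $\Omega$ by finitely many disjoint open cubes $Q\subset\Omega$ on which $\psi$ and $\nabla V$ oscillate by less than $\varepsilon$. At the centre $x_Q$ of $Q$, the equation

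$$|\nabla V(x_Q)+ae_1|=\psi(x_Q)-3\varepsilon$$

has one negative and one positive root $a$. Let $h_Q$ be a periodic piecewise linear function with these two slopes. Let $\zeta_Q\in C_c^\infty(Q;[0,1])$ equal $1$ on all but a fraction $\varepsilon$ of $Q$. For large $n$, the function

$$\tilde v=V+n^{-1}\sum_Q\zeta_Q(x)h_Q(nx_1)$$

lies in $G(\psi)$ and satisfies $J(\tilde v)\le C\varepsilon$, with $C$ independent of $\varepsilon$. Both $\tilde v-V$ and $\nabla'(\tilde v-V)$ are uniformly $O(1/n)$.

By (ii), the sets $\{J<1/k\}$ are open in the compact metric space $G(\psi)$. By (iii) and this construction they are dense. Hence $\{J=0\}$ is dense by Baire's theorem. If $v\to\tilde v$ uniformly with $J(v)=0$, weak convergence gives $\|v-\tilde v\|^2\to J(\tilde v)\le C\varepsilon$. Letting $\varepsilon\to0$ proves the lemma. ∎

**Theorem 2.4.** *Let $K_t=G(\psi_t)$ for bounds $\psi_t$, and let $R\le\infty$ exceed $\|\psi_t\|_{L^2}$ for every $t\in Y$. The following are equivalent.*

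(a) *Condition P holds.*

(b) *The inequality in Condition P holds, for some $\nu$, whenever $\|z\|<R$.*

(c) *$\psi_t=r(t)\psi$ for a fixed bound $\psi$ and a Lipschitz function $r:Y\to(0,\infty)$.*

**Proof.** Remark 2.1 shows that (c) implies (a), and (a) implies (b) trivially. Assume (b).

*Differentiation in the parameter.* Take $v\in K_t$ with $|\nabla v|=\psi_t$ a.e. Then

$$\|(\psi_t-\psi_s)^+\|_{L^2}\le\|v-P_{K_s}v\|\le\nu|s-t|.$$

So $t\mapsto\psi_t$ is Lipschitz into $L^2$, and it suffices to show that $\psi_t/\|\psi_t\|_{L^2}$ is constant. Restricting to a segment, we may assume that $Y$ is an interval.

Put $h(t,z)=\frac12\operatorname{dist}(z,K_t)^2$, so that $\nabla_zh=z-P_{K_t}z$. The quotients

$$\frac{h(s,z)-h(t,z)}{s-t}$$

vanish at $z=0$ and are $\nu$-Lipschitz in $z$ on the ball $\|z\|<R$. In particular $h(\cdot,z)$ is Lipschitz. For almost every $t$, the derivative $\dot\psi_t$ exists in $L^2$, and $\dot h(t,z)$ exists for all $z$ in a countable dense subset of the ball. By equicontinuity, $\dot h(t,\cdot)$ then exists on the whole ball and is $\nu$-Lipschitz. Fix such an interior point $t$, and write $\psi=\psi_t$.

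*An estimate for multipliers.* Let $v\in K_t$ satisfy $|\nabla v|=\psi$ a.e. For $\mu\in L^\infty$, define $n_\mu\in H$ by $\langle n_\mu,y\rangle=\int\mu\nabla v\cdot\nabla y$. If $\mu\ge0$ and $y\in K_s$, then

$$\tfrac12\|v+n_\mu-y\|^2\ge\tfrac12\|n_\mu\|^2+\langle n_\mu,v-y\rangle\ge\tfrac12\|n_\mu\|^2-\int\mu\psi(\psi_s-\psi).$$

Equality holds for $s=t$ and $y=v$. So $s\mapsto h(s,v+n_\mu)+\int\mu\psi\psi_s$ has a minimum at $t$. For small $\mu\ge0$ this gives $\dot h(t,v+n_\mu)=-\int\mu\psi\dot\psi$. Applying this to a common small multiple of $\mu^+$ and $\mu^-$, and using the Lipschitz bound for $\dot h$, we obtain

$$\Big|\int\mu\psi\dot\psi\Big|\le\nu\|n_\mu\|\qquad\text{for all }\mu\in L^\infty. \tag{2.3}$$

*Choice of the multiplier.* Take an open box $Q_1\times Q'\subset\Omega$, and let $\phi\in C_c^\infty(Q_1)$ and $\eta\in C_c^\infty(Q')$. Choose $\tilde\eta\in C_c^\infty(Q')$ equal to $1$ near the support of $\eta$. (For $d=1$, take $\eta=\tilde\eta=1$.) Apply Lemma 2.1 to $V=c\,\phi(x_1)\tilde\eta(x')$ with $c>0$ small. In (2.3), take $v=v_n$ and $\mu=\eta\,\partial_1v_n/\psi^2$. Since $\int\eta(x')\partial_1y=0$ for all $y\in H$,

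$$\|n_\mu\|\le\|\mu\nabla v_n-\eta e_1\|_{L^2}=\|\eta\nabla'v_n/\psi\|_{L^2}\to\|\eta\nabla'V/\psi\|_{L^2}=0.$$

As $\partial_1v_n\to\partial_1V$ weakly in $L^2$, (2.3) yields

$$\int(\dot\psi/\psi)\,\phi'(x_1)\eta(x')\,dx=0.$$

Thus $\partial_1(\dot\psi/\psi)=0$ in the sense of distributions, and likewise for the other coordinates. Since $\Omega$ is connected, $\dot\psi_t$ is a multiple of $\psi_t$ for almost every $t$. The locally Lipschitz curve $\psi_t/\|\psi_t\|_{L^2}$ therefore has zero derivative almost everywhere, and is constant. ∎

**Remark 2.2.** Suppose that (c) fails, and let $T=I$. The construction in the proof of Theorem 2.2(b) then gives, for every $\varepsilon>0$, a load with $\|f\|<R$ and a feedback with $\operatorname{Lip}\theta\le\varepsilon$ for which (1.3) has two solutions. So the separated form assumed in [6] cannot be removed from a uniqueness theorem that asks only for $\operatorname{Lip}\theta$ to be small in terms of $\|f\|$.

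One might still hope for a weaker estimate, or an estimate in a weaker norm, that is uniform in the load. The next theorem excludes this.

**Theorem 2.5.** *Let $d\ge2$, and let $\psi_1,\psi_2$ be bounds. Let $U\subset\Omega$ be an open set on which $\rho=\psi_2/\psi_1$ is $C^1$, with $\nabla\rho\ne0$ a.e. in $U$. Let $u_1\in G(\psi_1)$ and $u_2\in G(\psi_2)$ vanish outside $U$. Then for every $\varepsilon>0$ there is a load $f\in C_c^\infty(\Omega)$ such that*

$$\|S_{G(\psi_1)}f-u_1\|_\infty<\varepsilon\quad\text{and}\quad\|S_{G(\psi_2)}f-u_2\|_\infty<\varepsilon.$$

*In particular, if one can take $U=\Omega$, the pairs of solutions with a common load are uniformly dense in $G(\psi_1)\times G(\psi_2)$.*

**Proof.** We prove the assertion with $3\varepsilon$ in place of $\varepsilon$. The load will saturate both constraints along a network of segments, chosen so that this nearly determines both solutions.

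By (iii), at the cost of an error $\varepsilon$, we may assume $u_i\in C_c^\infty(U)$ and $|\nabla u_i|<\psi_i$. We then replace $U$ by a finite union of balls that contains both supports and is compactly contained in the original set. In particular $\partial U$ has measure zero. Let $M=2\max_i\|\psi_i\|_\infty$, and give $\mathcal L=G(M)$ the uniform metric. For vectors $a,b$, write $a\wedge b=(a_jb_k-a_kb_j)_{j,k}$.

(a) *A generic pair.* Let $X$ be the closure of $C_c^\infty(U)$ in the $C^1$ norm. Let $\mathcal V$ be the nonempty open set of pairs $V=(V_1,V_2)\in X^2$ with $|\nabla V_i|<\psi_i$ on $\overline\Omega$ and $\|V_i-u_i\|_\infty<\varepsilon$. Define

$$\omega_V=\nabla V_2-\rho\nabla V_1,$$

$$\mathcal W(V)=\{w\in\mathcal L:\ \nabla w\wedge\omega_V=0\text{ a.e. in }U,\ \ \nabla w=0\text{ a.e. outside }U\}.$$

We claim that $\mathcal W(V)=\{0\}$ for some $V\in\mathcal V$.

First we use Fort's argument for generic continuity [5]. By (ii), $\mathcal W$ has closed graph. Consider the closed balls $B\subset\mathcal L$ with rational radii and centres in a countable dense set. Each set $\{V:\mathcal W(V)\cap B\ne\emptyset\}$ is closed in $\mathcal V$, so its boundary is nowhere dense. If $V$ lies in none of these boundaries, then

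$$\operatorname{dist}(w,\mathcal W(\tilde V))\to0\quad\text{as }\tilde V\to V,\qquad\text{for every }w\in\mathcal W(V). \tag{2.4}$$

Next, the measure of $\{x\in U:\omega_V\wedge\nabla\rho=0\}$ is upper semicontinuous in $V$, by Fatou's lemma. For each $k$ it is less than $1/k$ on a dense set. Indeed, add $\zeta(x)\,a\cdot x$ to $V_2$, where $a\in\mathbb R^d$ and $\zeta\in C_c^\infty(U)$ equals $1$ on an open set of measure greater than $|U|-1/k$. For almost every $x$ in that set, the vectors $a$ with $(\omega_V(x)+a)\wedge\nabla\rho(x)=0$ form a line. Since $d\ge2$, Fubini's theorem shows that almost every small $a$ works.

By Baire's theorem we may fix $V\in\mathcal V$ that satisfies (2.4) and, with $\omega=\omega_V$,

$$\omega\wedge\nabla\rho\ne0\quad\text{a.e. in }U. \tag{2.5}$$

Let $w\in\mathcal W(V)$. The open set $U'=\{x\in U:\omega\ne0\}$ has full measure in $U$. On it, $\nabla w=\xi\omega$ for a locally bounded function $\xi$. Fix $\phi\in C_c^1(U')$. Adding $\tau\phi$ to $V_2$, or subtracting it from $V_1$, changes $\omega$ into $\omega+\tau\kappa\nabla\phi$, where $\kappa=1$ or $\kappa=\rho$ respectively. By (2.4) there are elements $w_\tau$ of the corresponding sets $\mathcal W$ with $w_\tau\to w$ as $\tau\to0$. Multiplying their defining relation by $\xi$ gives

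$$\nabla w_\tau\wedge\nabla w+\tau\kappa\xi\,\nabla w_\tau\wedge\nabla\phi=0\quad\text{a.e. in }U'.$$

The integral of the first term over $U'$ equals its integral over $\Omega$, which is zero because $w_\tau,w\in H_0^1$. We integrate, divide by $\tau$ and use weak convergence to get

$$\int\kappa\,\xi^2\,\omega\wedge\nabla\phi=0\qquad\text{for }\kappa=1\text{ and }\kappa=\rho.$$

Apply the first identity to $\rho\phi$ and subtract the second. This gives $\int\phi\,\xi^2\,\omega\wedge\nabla\rho=0$ for all $\phi\in C_c^1(U')$. By (2.5), $\xi=0$ a.e. Hence $w=0$, which proves the claim.

(b) *A network of segments.* Call a unit speed $C^1$ arc in $\Omega$ *horizontal* if its tangent is everywhere orthogonal to $\omega$. Suppose that $w\in\mathcal L$ has equal values at the two ends of every horizontal arc. By Peano's theorem, there is a horizontal arc tangent to the continuous field $\omega_ke_j-\omega_je_k$ through each point where this field is nonzero. So $\nabla w\wedge\omega=0$ wherever $w$ is differentiable. Outside $\overline U$ all segments are horizontal, so $\nabla w=0$ there. By (a), $w=0$.

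The set $\mathcal L_\varepsilon=\{w\in\mathcal L:\|w\|_\infty\ge\varepsilon\}$ is compact. Hence there are $\delta>0$ and finitely many horizontal arcs such that, for every $w\in\mathcal L_\varepsilon$, the absolute increments of $w$ between their ends sum to at least $2\delta$. Let $\Lambda$ exceed their total length.

Given $\tau>0$, inscribe in these arcs polygons so fine that $|\omega\cdot e|<\tau$ along each side, where $e$ is its direction. Move the vertices slightly so that no two sides are parallel. Then delete short pieces around the finitely many points where sides meet. All members of $\mathcal L$ are $M$-Lipschitz, so these changes can be made to cost less than $\delta$. We obtain pairwise disjoint closed segments $[a_l,b_l]\subset\Omega$, of total length at most $\Lambda$, on which $|\omega\cdot e|<\tau$ and for which

$$\sum_l|w(b_l)-w(a_l)|\ge\delta\qquad\text{for all }w\in\mathcal L_\varepsilon. \tag{2.6}$$

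The numbers $\delta$ and $\Lambda$ do not depend on $\tau$. Let $\Gamma$ be the union of the segments, and let a prime denote differentiation along them.

(c) *An oscillating load.* Choose $k\in(0,1)$ and $c>0$ with $|\nabla V_i|\le(1-k)\psi_i$ and $\psi_i\ge c$ for $i=1,2$. On $\Gamma$ put $\eta=V_1'/\psi_1$. Since $V_2'-\psi_2\eta=\omega\cdot e$, we have

$$|\eta|\le1-k,\qquad|V_i'-\psi_i\eta|\le\tau\quad(i=1,2).$$

Choose step functions $\eta_n:\Gamma\to\{-1,1\}$ converging weak* to $\eta$, and put

$$p_n(v)=\int_\Gamma\eta_nv'.$$

This is a finite linear combination of point values of $v$. By (i), for $v\in G(\psi_i)$,

$$E_{i,n}(v):=\int_\Gamma\psi_i-p_n(v)=\int_\Gamma|v'-\psi_i\eta_n|.$$

We show that, for small $\tau$ and with $C$ independent of $\tau$,

$$\limsup_{n\to\infty}\ \inf_{G(\psi_i)}E_{i,n}\le C\tau\qquad(i=1,2). \tag{2.7}$$

Fix $i$, and assume that $a=2\tau/(kc)$ is less than $1$. On $[a_l,b_l]$ define

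$$h_n(x)=V_i(x)+(1-a)\int_{a_l}^x\psi_i(\eta_n-\eta).$$

Then $h_n\to V_i$ uniformly on $\Gamma$, and

$$h_n'=(1-a)\psi_i\eta_n+a\psi_i\eta+(V_i'-\psi_i\eta).$$

Consequently

$$|h_n'|\le(1-ak)\psi_i+\tau\le\psi_i-\tau,\qquad|h_n'-\psi_i\eta_n|\le aM+\tau.$$

Choose $r>0$, independent of $n$, so small that the closed $r$-neighbourhoods of the segments are disjoint and lie in $\Omega$, and that $\psi_i$ varies by at most $\tau$ over distances at most $r$. Extend $h_n$ to each neighbourhood by composing it with the nearest point projection onto the segment. The extension satisfies $|\nabla h_n|\le\psi_i$ a.e. Put $\zeta=kc\,(r-\operatorname{dist}(\cdot,\Gamma))^+$, and define

$$v_n=\max\{V_i-\zeta,\ \min\{h_n,V_i+\zeta\}\}$$

in these neighbourhoods and $v_n=V_i$ elsewhere. The functions $V_i\pm\zeta$ also have gradients bounded by $\psi_i$, so $v_n\in G(\psi_i)$. For large $n$ we have $v_n=h_n$ on $\Gamma$. Hence $E_{i,n}(v_n)\le\Lambda(aM+\tau)$, which proves (2.7).

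(d) *Conclusion.* For $y\in G(\psi_i)$, the function $w=y-V_i$ lies in $\mathcal L$ and

$$\sum_l|w(b_l)-w(a_l)|\le E_{i,n}(y)+\sum_l\Big|\int_{a_l}^{b_l}\psi_i(\eta_n-\eta)\Big|+\Lambda\tau.$$

By (2.7) we can fix first $\tau$ and then $n$ so that, for both values of $i$, the sum of $\inf E_{i,n}$ and the last two terms is less than $\delta/2$. Then (2.6) gives, for $y\in G(\psi_i)$,

$$\sup_{v\in G(\psi_i)}p_n(v-y)\le\delta/2\quad\Longrightarrow\quad\|y-V_i\|_\infty<\varepsilon. \tag{2.8}$$

Mollify $p_n$ to obtain $p\in C_c^\infty(\Omega)$ with $|\int pw-p_n(w)|\le\delta/4$ for all $w\in\mathcal L$. Take $f=\lambda p$ and $y=S_{G(\psi_i)}f$. For all $v\in G(\psi_i)$,

$$\lambda\int p\,(v-y)\le\langle Ty,v-y\rangle\le C',$$

where $C'>0$ is independent of $\lambda$ and $i$, because both constraint sets are bounded. For $\lambda\ge4C'/\delta$, (2.8) applies to both solutions. Since $\|V_i-u_i\|_\infty<\varepsilon$, the proof is complete. ∎

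In Remark 2.2 the feedback was constructed to suit the load. Theorem 2.5 allows the feedback to be prescribed in advance.

**Theorem 2.6.** *Let $d\ge2$, let $\psi$ be a bound, and let $\chi\in C(\overline\Omega)\cap C^1(\Omega)$ satisfy $|\chi|<1$ on $\overline\Omega$. Put $K_t=G((1+t\chi)\psi)$ for $t\in Y=[-1,1]$.*

(a) *Let $\nabla\chi\ne0$ a.e. in an open set $U\subset\Omega$. Let $\theta:H\to Y$ be continuous on $G(2\psi)$ for the uniform norm, and nonconstant on the members of $G((1-|\chi|)\psi)$ that vanish outside $U$. Then (1.3) has at least three solutions for some $f\in C_c^\infty(\Omega)$.*

(b) *Let $\theta(u)=\tanh(\varepsilon\int_\Omega u)$. If $\chi$ is constant, then for all sufficiently small $|\varepsilon|$ problem (1.3) has a unique solution for every load. If $\chi$ is not constant, then for every $\varepsilon\ne0$ it has at least three solutions for some $f\in C_c^\infty(\Omega)$.*

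**Proof.** (a) Choose $u_1,u_2\in G((1-|\chi|)\psi)$ vanishing outside $U$, and numbers $t_1,t_2$, such that

$$\theta(u_1)<t_1<t_2<\theta(u_2).$$

The ratio of the bounds of $K_{t_2}$ and $K_{t_1}$ has gradient $(t_2-t_1)(1+t_1\chi)^{-2}\nabla\chi$. Theorem 2.5 therefore gives a smooth load $f$ for which

$$F(t)=\theta(S_{K_t}f)-t$$

satisfies $F(t_1)<0<F(t_2)$. Also $F(-1)\ge0\ge F(1)$.

To see that $F$ is continuous, let $c\le1$ be the minimum over $\overline\Omega$ of the ratio of the bounds of $K_s$ and $K_t$ and of its reciprocal. Test the inequality for $S_{K_s}f$ with $cS_{K_t}f$, and the one for $S_{K_t}f$ with $cS_{K_s}f$. Adding gives

$$\alpha\|S_{K_s}f-S_{K_t}f\|^2\le C(1-c),$$

with $C$ independent of $s$ and $t$. The right side tends to zero as $s\to t$, so $F$ is continuous by (ii).

Thus $F$ has a zero in each of $[-1,t_1)$, $(t_1,t_2)$ and $(t_2,1]$. Each zero $t$ gives a solution $u=S_{K_t}f$ of (1.3). These solutions are distinct because $\theta(u)=t$.

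(b) For constant $\chi$, apply Theorems 2.4 and 2.2(a), noting that $\operatorname{Lip}\theta=O(|\varepsilon|)$. Otherwise apply (a) with $U=\{\nabla\chi\ne0\}$. ∎

For example, the problem for $-\Delta$ on the unit disc with the constraint

$$|\nabla v(x)|\le1+\tfrac12x_1\tanh\Big(\varepsilon\int u\Big)$$

has at least three solutions for some smooth load, however small $\varepsilon\ne0$ is.

**Remark 2.3.** Even a moving set cannot be combined with a non-differentiable term under smallness assumptions alone. In (1.1), take $H=\mathbb R^2$, $T=g=I$, $A=0$ and $b(u,v)=\varepsilon|v_2-\varepsilon v_1|$ with $\varepsilon>0$, and replace $K$ by $K(u)=\{v:v_2=\varepsilon u_1\}$. Then (1.2) holds with $\gamma=0$, and Condition P holds with $\nu=\varepsilon$. At $u=(s,\varepsilon s)$ the inequality reads

$$s(v_1-s)+\varepsilon^2|v_1-s|\ge0\qquad\text{for all }v_1\in\mathbb R,$$

so every $s$ with $|s|\le\varepsilon^2$ gives a solution.

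**Remark 2.4.** Theorems 2.5 and 2.6 give no bound on the load, and Remark 2.2 bounds it only in $H^{-1}$. We have not decided whether a fixed, sufficiently weak feedback gives uniqueness for all loads in a given ball of $L^2$ or $L^\infty$. Theorem 2.6 also concerns bounds that depend on the solution through one real parameter. It does not cover bounds that depend on the point value $u(x)$ or on a convolution of $u$.
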